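# Learning from one intervention per latent variable: a conditioning criterion and a Lyapunov threshold on fixed-sign compact strata

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a nonlinear causal representation can be learned from polynomially many samples under one perfect intervention per latent variable. The model has $n$ scalar latent variables on the compact cube, bounded in-degree, and uniformly regular positive mechanisms whose likelihood ratios are strictly monotone in their targets. The mixing map lies in an arbitrary finite class, error is measured in the worst coordinate, and a topological order is given or is recovered under a separation margin.

The first result is a criterion. A class of uniformly $C^\infty$ models, with unknown mechanisms and edges, has polynomial sample complexity if and only if the inverse Jacobian of its ratio map is polynomially bounded in probability. For polynomial mechanisms, the minimax sample size is the square of this condition number, up to polynomial factors and a polynomial change of accuracy.

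For a network that repeats one known $C^2$ layer $T$ times, the exponential growth rate of the sample size in $T$ is exactly $2\max(\gamma,0)$ in the small-error limit. Here $\gamma$ is the top Lyapunov exponent of an explicit random matrix product. When $\gamma<0$, a sample-split decoder needs only $O(\log n)$ samples per environment at fixed accuracy and class size, even with unknown mechanisms. Sufficiently strong exponential-tilt interventions give this logarithmic rate on every graph of bounded in-degree. In an explicit chain, the sample size switches from exponential to logarithmic at one critical intervention strength.

## 1 Introduction

Causal representation learning seeks the causal variables behind measurements that mix them nonlinearly [Schölkopf et al., 2021]. Much of its theory counts the interventions needed for identification. von Kügelgen et al. [2023] conjectured that one perfect intervention per latent variable is generically enough. CausalSmith [2026] proved this for smooth positive models on the cube with monotone likelihood ratios. That theorem concerns exact laws. An experimenter also needs to know which identifiable models can be learned from a realistic amount of data, and whether the choice of interventions matters. This paper addresses both questions in the same model.

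The analyst receives $N$ samples from the observational environment and from each of $n$ interventional environments. In-degree, smoothness, positivity and monotonicity are controlled uniformly in $n$. A topological order of the targets is available, and the mixing map is one of $m$ arbitrary candidates. The goal is to estimate every latent coordinate to accuracy $\varepsilon$.

The central object is the ratio map $S$, which sends a latent state to its $n$ reciprocal likelihood ratios. It is triangular and injective, and its values can be estimated by comparing environments. Recovering the latent variables means inverting $S$, and each step of the inversion passes the errors of the parents on to the child.

Theorem 1 shows that this amplification decides learnability. For uniformly $C^\infty$ mechanisms, polynomially many samples suffice exactly when $\|(\nabla S)^{-1}\|$ has polynomial quantiles. The condition is sufficient when the mechanisms are unknown, and it is necessary even when they are known and $m=2$. Theorem 2 sharpens the dependence to a square law for polynomial mechanisms.

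Theorem 3 evaluates the amplification for every network built from a repeated regular layer. With known mechanisms, the sample size at depth $T$ behaves like $\exp\{2\max(\gamma,0)T\}$ on the exponential scale, as the error tends to zero. The exponent $\gamma$ compares how strongly a ratio responds to the parents with how strongly it responds to its own target.

Theorem 4 treats the other side of the threshold. If $\gamma<0$, then $\varepsilon^{-C}\log(nm)$ samples suffice at any depth, without knowledge of the mechanisms. The same bound holds on any graph of bounded in-degree when the interventions are sufficiently steep exponential tilts. Corollary 1 exhibits a single causal system that moves from exponential to logarithmic sample size as its interventions become stronger.

The lower bounds rest on one observation. If two distant latent states have almost the same ratios, a change of mixing map can exchange them while barely changing any environment law. Most of the work consists of turning infinitesimal ill-conditioning into such pairs of states.

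Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 to 6 state the results, and Section 7 records their limits. The appendices contain the proofs.

## 2 Related work

Identification under general nonlinear mixing was studied by von Kügelgen et al. [2023], who treat two variables with one intervention per node and any number of variables with two. Wendong et al. [2023] assume a known graph. Buchholz et al. [2023] assume linear Gaussian latent variables. Varıcı et al. [2025] use score differences from two interventions per node.

The closest work is CausalSmith [2026], from which we take the model, the triangular ratio coordinates and the conditional-rank identity (2). Its finite-sample theorem concerns ancestral relations and assumes an accurate first-stage ratio estimator. It leaves the error of the recovered coordinates open.

Finite-sample guarantees for interventional representations are available under linear mixing [Acartürk et al., 2024, Lee et al., 2026]. Under nonlinear mixing, Lyu and Fu [2022] and Jiang [2026] study conditionally independent sources, where no error propagates along a graph. Buchholz and Schölkopf [2024] study approximate identifiability for nearly isometric mixing. Nielsen et al. [2025] show, in a different model, that close distributions need not have close representations. Schulman and Srivastava [2016] find exponentially ill-conditioned instances of causal effect identification. The results here give a necessary and sufficient condition and an exact exponent.

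Lyapunov exponents govern synchronization of driven systems [Pecora and Carroll, 1990], iterated random functions [Diaconis and Freedman, 1999] and invertibility of nonlinear time series [Straumann and Mikosch, 2006]. Our proofs adapt the record times of Pliss [1972], the local unstable curves of Pesin [1977], and the weak Harris argument of Hairer et al. [2011].

Measure-preserving maps are the classical source of nonidentifiability [Hyvärinen and Pajunen, 1999]. Smoothing a permutation of cubes is also a classical device [Anosov and Katok, 1970, Brenier and Gangbo, 2003]. Algorithm 1 combines least-squares ratio fitting [Kanamori et al., 2009] with the continuous ranked probability score [Gneiting and Raftery, 2007].

## 3 Setup and ratio conditioning

Throughout, $n\ge2$ and $G$ is a DAG on $[n]$ with in-degree at most $d\ge1$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the constant $K$ below, unless stated otherwise.

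**Assumption 1 (Perfect interventions in rank coordinates).** Under $P^0$, the latent vector $V\in[0,1]^n$ has density $p^0(v)=\prod_i p_i(v_i\mid v_{\mathrm{pa}(i)})$. Under $P^i$, the conditional density $p_i$ is replaced by the uniform density. In every environment the observation is $X=f(V)$, for one $C^2$ diffeomorphism $f$ of the cube onto $\mathcal X$. We call $f^{-1}$ the encoder.

**Assumption 2 ($K$-regular mechanisms).** For some $K\ge2$, every $p_i(y\mid x)$ is $C^2$ on its closed cube, its first and second partial derivatives are bounded by $K$, and
$$1/K\le p_i\le K,\qquad \partial_y p_i\ge 1/K .$$

Every model of CausalSmith [2026] takes this form for some $K$. It suffices to replace $V_i$ by $Q_i(V_i)$ or $1-Q_i(V_i)$, where $Q_i$ is the distribution function of the intervention on $V_i$. This normalization removes the componentwise ambiguity. Naming each variable after the environment that targets it removes the permutation ambiguity.

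**Assumption 3 (Known order).** In every model considered, $\mathrm{pa}(i)\subseteq\{1,\dots,i-1\}$.

Remark 1 explains how to learn such an order. A *model* $\theta$ is a graph with mechanisms satisfying Assumptions 1 to 3. We write $P^e$ for both the latent and the observed law in environment $e$, and $E_e$ for its expectation.

**Definition 1 (Minimax sample size).** The error of a map $\hat g:\mathcal X\to\mathbb R^n$ is
$$\operatorname{err}(\hat g)=\max_i E_0|\hat g_i(X)-V_i| .$$
For a class $\Theta$ of models and $m\ge2$, let $N_\Theta(\varepsilon,m)$ be the least positive integer $N$ with the following property. For every set $\mathcal F$ of at most $m$ encoders on a common $\mathcal X$, some estimator using $N$ independent samples per environment has error at most $\varepsilon$ with probability at least $3/4$, for every true pair in $\Theta\times\mathcal F$. We write $N_\theta$ when $\Theta=\{\theta\}$.

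**Definition 2 (Ratio map and condition numbers).** The ratio map $S:[0,1]^n\to\mathbb R^n$ and its Jacobian are
$$S_i(v)=\frac{dP^0}{dP^i}(v)=p_i(v_i\mid v_{\mathrm{pa}(i)}),\qquad J=\nabla S .$$
For $\eta\in(0,1/2]$, put
$$\kappa_\eta(\theta)=\inf\{t\ge1:\ P^0(\|J(V)^{-1}\|>t)\le\eta\},\qquad \kappa_\eta(\Theta)=\sup_{\theta\in\Theta}\kappa_\eta(\theta).$$
Define $\kappa^{(2)}_\eta(\theta)$ in the same way from the second largest singular value of $J^{-1}$.

The map $S$ is injective, as is each initial part $v_{<i}\mapsto S_{<i}(v)$. The matrix $J$ is triangular, and back substitution gives $\|J^{-1}\|\le C^n$. The density of any environment law with respect to any other is at most $K^2$.

**Definition 3 (Inverse mechanism).** Let $\Psi_i(t,x)$ be the length of $\{y\in[0,1]:p_i(y\mid x)\le t\}$.

If $0<\Psi_i(t,x)<1$, then $y=\Psi_i(t,x)$ solves $p_i(y\mid x)=t$. Assumption 2 gives
$$|\Psi_i(t,x)-\Psi_i(t',x')|\le K|t-t'|+K^2\textstyle\sum_j|x_j-x'_j| .\tag{1}$$
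Under $P^i$, the variable $V_i$ is uniform and independent of $V_{<i}$. Hence
$$V_i=\Psi_i(S_i,V_{\mathrm{pa}(i)}),\qquad P^i(S_i\le t\mid V_{<i})=\Psi_i(t,V_{\mathrm{pa}(i)}).\tag{2}$$

## 4 The conditioning criterion

The first theorem applies to arbitrary graphs of bounded in-degree and to nonparametric mechanisms.

**Theorem 1 (Polynomial learnability).** *Fix $K$ and $d$, and let $\Theta_n$ be a class of models on $[n]$ for each $n$. Assume that, for every $r$, the partial derivatives of order $r$ of the mechanisms are bounded uniformly over all the classes. Then the following are equivalent.*

- ***(i) Learning with unknown mechanisms.*** *For some $A$, $N_{\Theta_n}(\varepsilon,m)\le(n/\varepsilon)^A\log m$ for all $n$, $m$ and $\varepsilon\in(0,1/2]$.*
- ***(ii) Learning with two candidate encoders.*** *For some $A$, $N_\theta(\varepsilon,2)\le(n/\varepsilon)^A$ for all $n$, $\theta\in\Theta_n$ and $\varepsilon\in(0,1/2]$.*
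- ***(iii) Polynomial conditioning.*** *For some $A$, $\kappa_\eta(\Theta_n)\le(n/\eta)^A$ for all $n$ and $\eta\in(0,1/2]$.*

*The implication from (iii) to (i) needs no smoothness beyond Assumption 2.*

Condition (iii) involves only the latent mechanisms. For a proposed model, its quantiles can be estimated by simulating $V$ and inverting a sparse triangular matrix. The equivalence of (i) and (ii) shows that revealing the mechanisms and the edges never makes a hard class polynomially learnable.

For polynomial mechanisms, the exponent of the condition number can be determined.

**Theorem 2 (Square law).** *Let $\Theta$ be a class of models whose mechanisms are polynomials of degree at most $D$. Let $\varepsilon,\eta\in(0,1/2]$ and $\theta\in\Theta$.*

- ***(a) Upper bound.*** *$N_\Theta(\varepsilon,m)\le(nD/\varepsilon)^C\,\kappa_{c\varepsilon^3}(\Theta)^2\log m$.*
- ***(b) Lower bound.*** *$N_\theta\big((\eta/(nD))^C,2\big)\ge c\,n^{-3}\kappa_\eta(\theta)^2$.*
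- ***(c) Near-identity mixing.*** *For each $r\ge2$ there is a $C^\infty$ diffeomorphism $\varphi$ of the cube such that all partial derivatives of $\varphi-\mathrm{id}$ of order at most $r$ are bounded by $n^{-2}$, and reaching error $(\eta/(nD))^{C_r}$ with probability $3/4$ over $\{\theta\}\times\{\mathrm{id},\varphi\}$ requires $N\ge c\,\kappa^{(2)}_\eta(\theta)^2$. Here $C_r$ depends on $K,d,r$.*

The encoder constructed for (b) may have very large derivatives. Part (c) shows that this is unnecessary once $J$ has two small singular values. For example, two disjoint copies of a model $\theta$ satisfy $\kappa^{(2)}_{\eta^2}\ge\kappa_\eta(\theta)$.

## 5 The Lyapunov threshold

We now compute the sample size of homogeneous networks, at an accuracy that does not depend on their depth.

**Definition 4 (Layered network).** Fix a width $w$, $K$-regular root densities $p^{\rm root}_a(y)$, and $K$-regular mechanisms $p_a(y\mid x)$, where $a\in[w]$ and $x\in[0,1]^w$. The model $\theta_T$ has layers $Y_0,\dots,Y_T\in[0,1]^w$, so $n=w(T+1)$. Layer $Y_0$ has independent coordinates with the root densities. The layers form a Markov chain with transition density $\prod_a p_a(y_a\mid x)$.

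The transition density lies between $K^{-w}$ and $K^w$. The chain therefore has a unique stationary law, which is ergodic and has a density within the same bounds.

**Definition 5 (Decoding exponent).** Put
$$M(x,y)_{ab}=-\frac{\partial_{x_b}p_a(y_a\mid x)}{\partial_yp_a(y_a\mid x)},\qquad M_t=M(Y_{t-1},Y_t),\qquad M_{s,t}=M_t\cdots M_{s+1},$$
with $M_{t,t}=I$. By Furstenberg and Kesten [1960], $t^{-1}\log\|M_{0,t}\|$ converges almost surely under the stationary law to a constant $\gamma\in[-\infty,\infty)$.

The matrix $M_t$ describes how layer $t$ must move to keep its ratios fixed when layer $t-1$ moves.

**Theorem 3 (Exact exponent).** *For every layered network, the following hold.*

- ***(Upper bound.)*** *If $h>\max(\gamma,0)$ and $\varepsilon>0$, then $N_{\theta_T}(\varepsilon,m)\le e^{2hT}\log m$ for all large $T$ and all $m$.*
- ***(Lower bound.)*** *If $0<h<\gamma$, there is $\varepsilon_h>0$ such that $N_{\theta_T}(\varepsilon_h,2)\ge e^{2hT}$ for all large $T$.*

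*Consequently, for each fixed $m\ge2$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{T\to\infty}\frac{\log N_{\theta_T}(\varepsilon,m)}{T}=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac{\log N_{\theta_T}(\varepsilon,m)}{T}=2\max(\gamma,0).$$

Every such chain mixes geometrically, so the causal effect of the roots on the last layer decays exponentially. The exponent $\gamma$ can still be positive, because it measures the stability of decoding and depends on the interventions.

## 6 Sample-split decoding below the threshold

A stable decoder needs only the ratios of nearby ancestors. The next definition expresses this on an arbitrary graph.

**Definition 6 (Forgetting).** Put $W^{(0)}_i=1/2$ and $W^{(k)}_i=\Psi_i(S_i,W^{(k-1)}_{\mathrm{pa}(i)})$. For $A\ge1$ and $\rho\in(0,1)$, a model is *$(A,\rho)$-forgetting* if $\max_iE_0|W_i^{(k)}-V_i|\le A\rho^k$ for all $k$.

A *gate* is a function $[1/K,K]\times[0,1]^d\to[0,1]$ that is $K^2$-Lipschitz in each argument. *Circuits* for node $i$ are functions of a ratio vector $s$. The only circuit of depth $0$ is the constant $1/2$. A circuit of depth $k$ is either that constant or $\psi(s_j,u_1(s),\dots,u_d(s))$, where $j<i$, $\psi$ is a gate, and the $u_l$ are circuits of depth $k-1$. All nets below are in the supremum norm and consist of members of the class being covered.

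**Algorithm 1 (Sample-split rank decoder).** The inputs are a finite class $\mathcal F$, a depth $k\ge1$ and a precision $\delta$.

1. Take a $\delta$-net of the functions $r:[0,1]^{d+1}\to[1/K,K]$ that are $K$-Lipschitz in each argument. Form all functions $s(x)=r(g_{j_0}(x),\dots,g_{j_d}(x))$ with $r$ in the net, $g\in\mathcal F$ and $j_0,\dots,j_d\in[n]$. On the first half of the data, let $\hat S_i$ minimize the empirical version of $E_is^2-2E_0s$.
2. Form all predictors $F(t,s)=\psi(t,u_1(s),\dots,u_d(s))$, where the $u_l$ are circuits of depth $k$ for node $i$ and all gates belong to a fixed $\delta$-net. On the second half of the data, let $\hat F_i$ minimize the empirical version of
$$\mathcal R_i(F;\hat S)=E_i\int_{1/K}^K\big(\mathbf 1\{\hat S_i\le t\}-F(t,\hat S)\big)^2dt .$$
3. Output $\hat g_i=\hat F_i(\hat S_i,\hat S)$.

**Theorem 4 (Logarithmic sample size).** *There is $C=C(K,d,A,\rho)$ with the following property. Let the model be $(A,\rho)$-forgetting and let $\varepsilon,\alpha\in(0,1/2]$. Let $\mathcal F$ be a finite class of measurable maps $\mathcal X\to[0,1]^n$, one of which has error at most $\varepsilon^C$. If*
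$$N\ge\varepsilon^{-C}\log(n|\mathcal F|/\alpha),$$
*then Algorithm 1, tuned using only $K,d,A,\rho,\varepsilon$, has error at most $\varepsilon$ with probability at least $1-\alpha$.*

*The constants $K,d,A,\rho$ can be chosen independently of $n$ in each of the following cases.*

- ***(Negative exponent.)*** *The models are the $\theta_T$ of a layered network with $\gamma<0$.*
- ***(Strong interventions.)*** *The graph is arbitrary with in-degree at most $d$. Before the rank normalization, the first and second partial derivatives of every $\log p_i$ are continuous and bounded by $L>0$. Every intervention density is proportional to $e^{-\lambda y}$, for a fixed $\lambda>(d+1)L$.*

The algorithm uses neither the mechanisms nor the edges. It also needs no control of derivatives of the fitted ratios.

**Remark 1 (Learning the order).** Step 1 uses neither the order nor forgetting. By (7) below, it estimates every likelihood ratio $1/S_i$ to accuracy $C\delta$ in $L^1$ of every environment. For $C^3$ mechanisms, CausalSmith [2026, Theorem 4] shows that such estimates recover the transitive closure of $G$ with probability at least $1-\alpha$. The condition is that the Gaussian-kernel ratio discrepancy of every ancestral cover exceeds a constant multiple of $\delta+\sqrt{\log(n/\alpha)/N}$. If these discrepancies are at least $\mu\in(0,1/2]$ and $\mathcal F$ contains the true encoder, Assumption 3 therefore costs only $\mu^{-C}\log(n|\mathcal F|/\alpha)$ further samples.

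Both sides of the threshold occur in one causal system.

**Corollary 1 (A critical intervention strength).** *Consider the chain with root density $1+(2y-1)/2$ and mechanism*
$$p(y\mid x)=1+(2y-1)b(x),\qquad b(x)=\tfrac12+\tfrac14\sin(12\pi x).$$
*Let every intervention density be proportional to $e^{-\lambda y}$ with $\lambda\ge0$, and pass to rank coordinates. There is $\lambda_c\in(0,\infty)$ with the following properties.*

- *If $\lambda<\lambda_c$, some fixed accuracy requires a sample size exponential in $n$, even with known mechanisms and two candidate encoders.*
- *If $\lambda>\lambda_c$, Algorithm 1 reaches accuracy $\varepsilon\le1/2$ with probability $3/4$ from $\varepsilon^{-C(\lambda)}\log(nm)$ samples per environment, given $m$ candidates that include the true encoder.*

## 7 Limitations and future work

The loss is the error of the worst coordinate. The lower bound in Theorem 3 concerns the last layer and does not say that most coordinates are hard. The exact exponent is proved for known mechanisms. At $\gamma=0$, the theorem gives only subexponential growth.

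The bounds in Theorem 2 match after a polynomial change of accuracy. Determining the sample size over encoders with controlled derivatives remains open: Theorem 2(c) gives a lower bound through the second singular value, and we have no matching upper bound.

The estimators search large finite sets, and no computational efficiency is claimed. The power of $1/\varepsilon$ in Theorem 4 is not optimized. Nonmonotone ratios, unbounded supports and soft interventions lie outside the model.

# Appendices

## A Auxiliary statements

We use one elementary bound twice. If $|u|\le1$ and $u$ is $C$-Lipschitz on $[1/K,K]$, then
$$\sup|u|^3\le C'\int_{1/K}^Ku(t)^2dt .\tag{3}$$
Indeed, $|u|$ is at least half its supremum on an interval of length $c\sup|u|$. We also use the standard fact that bounded Lipschitz functions of at most $d+1$ variables have $\delta$-nets of logarithmic size at most $\delta^{-C}$, for $\delta\le1/2$.

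**Definition 7 (Resolution).** A model has *resolution $\delta$ at accuracy $\zeta$* if, with $P^0$-probability at least $1-\zeta$, every $s$ with $|s-S(V)|<\delta$ equals $S(z)$ for some $z$ in the cube with $|z-V|\le\zeta$.

**Lemma 1 (Resolution suffices).** *Let $\delta,\zeta\in(0,1]$, and let every model in $\Theta$ have resolution $\delta$ at accuracy $\zeta$. Let $\mathcal H$ be the logarithmic size of a $(c\delta\zeta/n^3)$-net of $\Theta$ for the distance $\max_i\sup|S_i-S_i'|$. Then*
$$N_\Theta(C\zeta^{1/3},m)\le Cn^2(\delta\zeta)^{-2}(\log m+\mathcal H).$$

*Proof.* **Step 1: fitting the laws.** Group the data into $N$ independent tuples with one observation per environment. Changing every mechanism by at most $\beta$ changes the law of a tuple by at most $n(n+1)\beta$ in $L^1$, by telescoping.

Among $k\ge2$ candidate laws, the minimum distance estimate has $L^1$ error at most three times the best error plus $C\sqrt{(\log k)/N}$, with probability at least $3/4$. This is Theorem 6.3 of Devroye and Lugosi [2001] combined with Hoeffding's inequality.

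Apply it to the pairs formed by the net and $\mathcal F$. At the stated sample size it selects $(\theta',g')$ whose environment laws $P'^e$ are all within $\delta\zeta/n$ of the true ones. Primes refer to this pair. Put $V'=g'(X)$, $S=S(V)$ and $S'=S'(V')$. The identity
$$(S_j-S'_j)\,dP^j=dP^0-dP'^0+S'_j\,(dP'^j-dP^j)$$
and the comparability of the environment laws give $E_e|S-S'|\le C\delta\zeta$ for every $e$.

**Step 2: comparing the conditioning variables.** Fix $i$. Outside an event of $P^i$-probability $C\zeta$, we have $|S-S'|<\delta$, and $V$ and $V'$ both have the property in Definition 7 for their respective models.

On this event, $S$ is the $\theta'$-ratio vector of some $z$ with $|z-V'|\le\zeta$. By triangularity, $z_{<i}$ is determined by $S_{<i}$, and hence by $V_{<i}$. Set $z_{<i}=0$ whenever $S_{<i}$ is outside the range of $S'_{<i}$.

It follows that $W=(V_{\mathrm{pa}(i)},V'_{\mathrm{pa}'(i)})$ is within $C\zeta$ in $L^1(P^i)$ of a cube-valued function $W^1$ of $V_{<i}$. Symmetrically, it is within $C\zeta$ of a cube-valued function $W^2$ of $V'_{<i}$.

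**Step 3: comparing the ranks.** For $w=(x,x')$, define the Lipschitz functions
$$u(t,w)=\Psi_i(t,x)-\Psi'_i(t,x'),\qquad U(s,w)=\int_s^Ku(t,w)\,dt .$$
Applying (2) in each model gives
$$E_iU(S_i,W^1)=E_i\int_{1/K}^K\Psi_i(t,V_{\mathrm{pa}(i)})\,u(t,W^1)\,dt,$$
$$E'_iU(S'_i,W^2)=E'_i\int_{1/K}^K\Psi'_i(t,V'_{\mathrm{pa}'(i)})\,u(t,W^2)\,dt .$$
Replace $W^1$ and $W^2$ by $W$, $S'_i$ by $S_i$, and $E'_i$ by $E_i$. This costs at most $C\zeta$. Subtraction yields $E_i\int u(t,W)^2dt\le C\zeta$.

By (1) and (2), $|V_i-V_i'|\le\sup_t|u(t,W)|+K|S_i-S'_i|$. Now (3), Jensen's inequality and $P^0\le KP^i$ give $\operatorname{err}(g')\le C\zeta^{1/3}$. ∎

**Lemma 2 (Two encoders).** *Let $\varphi$ be a $C^2$ diffeomorphism of the cube that preserves $P^0$, with $E_0|\varphi_i(V)-V_i|>2\varepsilon$ for some $i$. Reaching error $\varepsilon$ with probability $3/4$ over $\{\theta\}\times\{\mathrm{id},\varphi\}$ requires*
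$$N\ge c\big/E_0|S(\varphi(V))-S(V)|^2 .$$

*Proof.* The two encoders give the same observational law. No output has error at most $\varepsilon$ for both, so the two sample laws must be at total variation distance at least $1/2$.

In environment $e$, their densities relative to $P^0$ are $1/S_e$ and $1/(S_e\circ\varphi)$. The squared Hellinger distance is therefore at most $CE_0(S_e\circ\varphi-S_e)^2$. Squared Hellinger distance is subadditive over independent samples and dominates a constant times squared total variation. ∎

**Lemma 3 (Shuffling within cells).** *Let $\mathcal A$ be a finite Borel partition of the cube such that each $S_e$ varies by at most $\delta$ on each cell. Suppose that, for some $i$, $E_0|V_i-h(V)|\ge a>0$ for every $h$ that is constant on cells. Then $N_\theta(a/5,2)\ge c/(n\delta^2)$.*

*Proof.* The map with coordinates $\int_0^{v_j}p_j(y\mid v_{\mathrm{pa}(j)})\,dy$ is a $C^2$ diffeomorphism of the cube that sends $P^0$ to Lebesgue measure. We work in these coordinates, where $V_i$ is a continuous function.

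Let $\beta=\min(a/8,\delta^2)$. Choose a regular grid so fine that $V_i$ varies by at most $\beta$ on each grid cube, and that the cubes can be grouped into a partition agreeing with $\mathcal A$ outside measure $\beta$.

Permute the cubes of each group uniformly at random, by translations. The expected new value of $V_i$ is within $\beta$ of a constant on each group. By Jensen's inequality, some permutation changes $V_i$ by at least $a-2\beta$ in $L^1$.

We claim that some smooth volume-preserving diffeomorphism $\varphi$ sends each cube into its prescribed image, outside a set of total measure $\beta$. Transpositions of adjacent cubes generate all permutations, so it suffices to realize one transposition with an arbitrarily small exceptional set.

Two adjacent cubes form a box $R\times Q$, where $R$ is a planar rectangle that we center at the origin. Take a norm, smooth away from the origin, whose unit ball lies in the interior of $R$ and nearly fills it. Let $H$ be its square. By homogeneity, all nonconstant orbits of the Hamiltonian flow of $H$ have the same period. By symmetry, half a period gives $z\mapsto-z$, which exchanges the two halves of $R$.

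Run this flow for a time that depends smoothly on $H$ and on the point of $Q$. Let the time be half a period on most of the box, and zero near $H=0$, on $H\ge1$ and near $\partial Q$. The time is constant along orbits, so the resulting diffeomorphism preserves volume. This proves the claim.

Now $E_0|\varphi_i(V)-V_i|\ge a-4\beta\ge a/2$. The points $V$ and $\varphi(V)$ share a cell of $\mathcal A$ except with probability $3\beta$. Thus $E_0|S\circ\varphi-S|^2\le Cn\delta^2$, and Lemma 2 applies. ∎

The next lemma lets us normalize polynomials whose size may vary exponentially over the cube.

**Lemma 4 (Polynomial envelope).** *Let $U\not\equiv0$ be a vector-valued polynomial on $\mathbb R^n$ of degree at most $\ell$. For $\tau\in(0,1]$, put*
$$[U]=\Big(\sum_{j\ge0}\tau^{2j}|\nabla^jU|^2\Big)^{1/2}.$$
*Then $[U]$ is positive and $[U]\ge|U|$. For $k\ge1$, the derivatives of order $k$ of $\log[U]$ and $U/[U]$ have operator norm at most $C_k\tau^{-k}$. Moreover,*
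$$P^0([U]>2|U|)\le Cn^3\ell^3\tau .$$

*Proof.* The vector $\tilde U=(\tau^j\nabla^jU)_j$ never vanishes, and $|\nabla^k\tilde U|\le\tau^{-k}|\tilde U|$. The chain rule gives the derivative bounds.

For a scalar polynomial $q$ of one variable and degree at most $\ell$, the inequality $|q'|>A|q|$ can hold only within distance $\ell/A$ of a complex root. It therefore holds on a set of length at most $2\ell^2/A$.

Now let $q$ be vector-valued and let $\xi$ be a standard Gaussian vector. Wherever $|q'|>A|q|$, the Gaussian variables $\xi\cdot(q'-Aq)$ and $\xi\cdot(q'+Aq)$ are positively correlated. So $|\xi\cdot q'|>A|\xi\cdot q|$ with probability at least $1/2$. By Fubini's theorem, $\{|q'|>A|q|\}$ has length at most $4\ell^2/A$.

The function $\log p^0$ is $K^2n$-Lipschitz in each coordinate. The conditional density of each coordinate given the others is thus at most $Cn$.

Apply the length bound to each $\nabla^jU$ with $j<\ell$, in each coordinate, with $A=1/(2\tau\sqrt n)$. Outside probability $Cn^3\ell^3\tau$, we get $\tau|\nabla^{j+1}U|\le|\nabla^jU|/2$ for all $j$. This implies $[U]\le2|U|$. ∎

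**Lemma 5 (Ill-conditioning hides a coordinate).** *Put $\sigma=1/\kappa_\eta(\theta)$. Suppose that a polynomial map $F$ of degree at most $D$ satisfies $\det\nabla F\not\equiv0$, and that $|F-S|\le\sigma$ and $\|\nabla F-J\|\le\sigma$ on the cube. Then*
$$N_\theta\big((\eta/(nD))^C,2\big)\ge cn^{-3}\sigma^{-2}.$$

*Proof.* We may assume $\sigma<1$. With probability at least $\eta$, the least singular value of $\nabla F$ is at most $2\sigma$.

Put $\Delta=\det\nabla F$. For some fixed $a$, column $a$ of the adjugate of $\nabla F$, denoted $U$, then satisfies $|\Delta|\le2\sigma\sqrt n\,|U|$ with probability at least $\eta/n$. It also satisfies $(\nabla F)U=\Delta e_a$ everywhere. Both $U$ and $\Delta$ are nonzero polynomials of degree at most $nD$.

Take $\tau=(\eta/(nD))^C$ in Lemma 4, and $s=c\tau\eta/n^2$. With probability at least $\eta/(2n)$, the point $V$ is farther than $s$ from the boundary and
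$$[U]\le2|U|,\qquad[\Delta]\le4\sigma\sqrt n\,[U].$$
Call this set $\mathcal E$.

Let $\Phi$ be the time-$s$ flow of $\xi=U/[U]$. This field has norm at most $1$ and Lipschitz constant $C/\tau$. The function $\log([\Delta]/[U])$ has the same Lipschitz bound. Along a trajectory starting at $v\in\mathcal E$, we therefore have $|(\nabla F)\xi|\le8\sigma\sqrt n$. Since $|\xi(v)|\ge1/2$,
$$|S(\Phi v)-S(v)|\le3\sigma,\qquad|\Phi v-v|\ge s/4 .$$
Also $|\operatorname{div}\xi|\le Cn/\tau$ and $|\nabla\log p^0|\le Cn$. Hence $\int_{\mathcal E}u\circ\Phi\,dP^0\le2E_0u$ for every $u\ge0$.

On a subset of $\mathcal E$ of probability at least $\eta/(2n^2)$, one fixed coordinate $i$ moves by at least $s/(4\sqrt n)$. Partition the ratio space by a randomly shifted grid of mesh $6n\sigma$. The points $S(v)$ and $S(\Phi v)$ share a cell with probability at least $1/2$. For some fixed shift, they do so on a further subset $\mathcal E'$ of probability at least $\eta/(4n^2)$.

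Let $h$ be constant on the induced cells of the cube. On $\mathcal E'$,
$$|v_i-h(v)|+|(\Phi v)_i-h(\Phi v)|\ge s/(4\sqrt n).$$
Integration gives $3E_0|V_i-h(V)|\ge s\eta/(16n^{5/2})$. Apply Lemma 3. ∎

The last lemma concerns layered networks. Its constants may depend on the layer and on $h$.

**Lemma 6 (Fractional moments).** *For every real $h>\gamma$, there are $\nu\in(0,1]$ and $C$ such that*
$$\sup_xE\big[\|M_{0,t}\|^\nu\mid Y_0=x\big]\le Ce^{\nu ht}\qquad(t\ge0).$$

*Proof.* Take $h'\in(\gamma,h)$ and put $B_k=\max(\log\|M_{0,k}\|,h'k)$. The matrices are bounded, so $|B_k|\le Ck$.

Given $Y_0=x$, the law of $(Y_1,Y_2,\dots)$ has density at most $K^{2w}$ relative to the stationary path law. Therefore $B_k=h'k$ with probability tending to one, uniformly in $x$. Fix $k$ with $\sup_xE[B_k\mid Y_0=x]<hk$.

Since $B_k$ is bounded, expanding the exponential gives $\sup_xE[e^{\nu B_k}\mid Y_0=x]\le e^{\nu hk}$ for small $\nu$. Submultiplicativity and the Markov property finish the proof. ∎

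## B Proofs of the main results

We use the following path-lifting fact. Suppose that the closed ball of radius $r$ about $v$ lies in the open cube, and that $\|J^{-1}\|\le\bar\kappa$ on it. Then every $s$ with $|s-S(v)|<r/\bar\kappa$ is attained by $S$ in that ball. To see this, solve $\dot z=J(z)^{-1}(s-S(v))$ from $z(0)=v$ up to time one.

### Proof of Theorem 1

Clearly (i) implies (ii).

Assume (iii). Put $\zeta=c\varepsilon^3$, $\kappa=\kappa_{\zeta/2}(\Theta_n)$ and $r=c\zeta/(n\kappa)$. Each coordinate of $V$ has density at most $K$. So, with probability at least $1-\zeta$, the ball of radius $r$ about $V$ lies in the open cube and $\|J(V)^{-1}\|\le\kappa$.

Since $J$ is $Cn$-Lipschitz, $\|J^{-1}\|\le2\kappa$ on that ball. Path lifting gives resolution $r/(2\kappa)$ at accuracy $\zeta$. The class has $\beta$-nets of logarithmic size at most $Cn(\log n+\beta^{-C})$. Lemma 1 gives $N_{\Theta_n}(\varepsilon,m)\le(n\kappa/\varepsilon)^C\log m$, which proves (i).

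Assume (ii). Fix $\theta\in\Theta_n$ and put $\kappa=\kappa_\eta(\theta)$. The tensor Chebyshev coefficients of the mechanisms decay faster than every power, uniformly over the classes. For every $q$, truncation at degree $D$ therefore approximates each mechanism in $C^1$ to within $C_qD^{-q}$.

Thus the hypothesis of Lemma 5 holds with $D\le C_q'(n\kappa)^{1/q}$. To ensure $\det\nabla F\not\equiv0$, add an arbitrarily small multiple of the identity map to $F$. We obtain
$$cn^{-3}\kappa^2\le n^A(nD/\eta)^{CA},$$
where $C$ does not depend on $q$. Choose $q\ge CA$. The right side is then at most $\kappa$ times a fixed power of $n/\eta$, which proves (iii). ∎

### Proof of Theorem 2

**Part (a).** Put $\zeta=c\varepsilon^3$ and $\kappa=\kappa_{\zeta/2}(\Theta)$. Apply Lemma 4 to the adjugate $U$ of $J$, with $\tau=(\zeta/(nD))^C$.

The function $[U]/\det J$ dominates $\|J^{-1}\|$. Its logarithm is $(Cn/\tau)$-Lipschitz, because $\det J=\prod_i\partial_yp_i$. With probability at least $1-\zeta$, it is at most $2\sqrt n\,\kappa$ at $V$, and the ball of radius $r=c\tau\zeta/n$ about $V$ lies in the open cube.

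On that ball, $\|J^{-1}\|\le4\sqrt n\,\kappa$. Path lifting gives resolution $r/(4\sqrt n\,\kappa)$ at accuracy $\zeta$.

Polynomial models have $\beta$-nets of logarithmic size at most $CnD^{d+1}\log(n/\beta)$. Since $\kappa\le C^n$, the entropy in Lemma 1 is at most $(nD/\varepsilon)^C$. That lemma proves (a).

**Part (b).** Apply Lemma 5 with $F=S$.

**Part (c).** Put $\sigma=1/\kappa^{(2)}_\eta(\theta)$. If $\sigma=1$, take $\varphi=\mathrm{id}$, since $N\ge1$. Assume $\sigma<1$. Below, $\Lambda$ denotes a power of $nD/\eta$ whose exponent depends on $K,d,r$ and may increase.

*Step 1: an almost invisible plane.* Let $u_1,\dots,u_n$ be the columns of $J^{-1}$. For $a<b$, put
$$B=(\det J)(u_au_b^\top-u_bu_a^\top),\qquad U=(B\nabla S_a,B\nabla S_b).$$
By Jacobi's identity, the entries of $B$ are zero or signed minors of $J$. So $B$ and $U$ are nonzero polynomials of degree at most $nD$. We have $B\nabla S_e=0$ for $e\ne a,b$.

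Let $s_1\ge s_2$ be the two largest singular values of $J^{-1}$. Then $|U|\le\sqrt2\,s_1\det J$. By the Cauchy–Binet formula, the sum of $|B|^2$ over all pairs $a<b$ is at least $2(s_1s_2\det J)^2$. Hence some fixed pair satisfies $|U|\le n\sigma|B|$ with probability at least $\eta/n^2$.

*Step 2: normalization.* Use Lemma 4 with $\tau=1/\Lambda$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Let $\chi$ be a product of $n$ smooth cutoffs, vanishing near the boundary and equal to one at distance at least $1/\Lambda$ from it. Define
$$\Omega=\chi\,\psi\!\left(\frac{[U]}{2n\sigma[B]}\right)\frac{B}{[B]} .$$
The middle factor is a function of $\log[U]-\log[B]$ with derivatives bounded independently of $\sigma$. Lemma 4 gives three facts:

- The derivatives of $\Omega$ up to order $r+1$ are bounded by $\Lambda$.
- $|\Omega|\ge1/2$ with probability at least $\eta/(2n^2)$.
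- Each $\Omega\nabla S_e$ and its first derivatives are bounded by $\Lambda\sigma$.

For the last fact, write $U/[B]=(U/[U])([U]/[B])$ and note that $[U]/[B]\le4n\sigma$ on the support of $\Omega$.

*Step 3: a measure-preserving flow.* For $\mu\in\{1,v_1,\dots,v_n\}$, define
$$\xi^\mu_j=\frac1{p^0}\sum_k\partial_k(p^0\mu\,\Omega_{jk}).$$
Since $\Omega$ is antisymmetric,
$$\operatorname{div}(p^0\xi^\mu)=0,\qquad \xi^\mu\cdot\nabla S_e=-\frac1{p^0}\operatorname{div}(p^0\mu\,\Omega\nabla S_e).$$
Markov's inequality for polynomials bounds the derivatives of $\log p^0$ up to order $r+1$ by $\Lambda$. Thus $\xi^\mu$ has derivatives up to order $r$ bounded by $\Lambda$, and $|J\xi^\mu|\le\Lambda\sigma$.

Moreover, $\xi_j^{v_k}-v_k\xi_j^1=\Omega_{jk}$. So one of these fields, $\xi$, has a coordinate with $E_0|\xi_j|\ge1/\Lambda$.

Fix $\Lambda$, and let $\varphi$ be the flow of $\xi$ at time $s=\Lambda^{-C}$, with $C$ large depending on $r$. The field has compact support in the open cube, so $\varphi$ is a smooth diffeomorphism preserving $P^0$. Grönwall's inequality gives the stated bounds on $\varphi-\mathrm{id}$.

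Finally, $|S\circ\varphi-S|\le\sigma$ and
$$E_0|\varphi_j(V)-V_j|\ge s/\Lambda-ns^2\Lambda^2\ge s/(2\Lambda).$$
Lemma 2 finishes the proof. ∎

### Proof of Theorem 3

Constants may now depend on the layer and on the fixed exponents, but not on $T$. Let $Z_t$ be the vector of ratios $S_i$ in layer $t$. Write $\Psi=(\Psi_a)_a$, so that $Y_t=\Psi(Z_t,Y_{t-1})$.

If $z_a=p_a(y_a\mid x)$ and $z'_a=p_a(y'_a\mid x')$ for all $a$, then Taylor's formula and (1) give
$$y'-y=M(x,y)(x'-x)+O(|z'-z|+|x'-x|^2).\tag{4}$$

**Upper bound.** Choose $h'>\max(\gamma,0)$ and $\beta>0$ with $h'+4\beta<h$. By Lemma 6 and a union bound, the following event has probability tending to one: all coordinates are at least $e^{-\beta T}$ from $\{0,1\}$, and
$$\|M_{s,t}\|\le e^{h'(t-s)+\beta T}\qquad(0\le s\le t\le T).$$

On this event, take any ratio vector within $\delta=e^{-(h'+4\beta)T}$ of $S(V)$. Decode it layer by layer with the inverse mechanisms, and let $\Delta_t$ be the deviation from $Y_t$. We claim that, for large $T$,
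$$|\Delta_t|\le e^{-2\beta T-h'(T-t)} .$$

Assume this for the layers before $t$. By (1), the decoded layers up to $t$ lie in the open cube. They therefore have exactly the prescribed ratios, and (4) applies. With $\Delta_{-1}=0$,
$$|\Delta_t|\le C\sum_{s=0}^t\|M_{s,t}\|(\delta+|\Delta_{s-1}|^2)\le CTe^{-3\beta T-h'(T-t)} .$$
This proves the claim.

So, for every $\zeta>0$ and all large $T$, the model has resolution $\delta$ at accuracy $\zeta$. Lemma 1 with $\mathcal H=0$ gives the upper bound.

**Lower bound.** Choose $\alpha\in[3\gamma/4,\gamma)$ and $\beta\in(0,1)$ with $(1-\beta)\alpha>h$.

*Step 1: a time of backward contraction.* Under the stationary law, put $R_t=\max_{s\le t}(\log\|M_{0,s}\|-\alpha s)$. Then $R_t/t\to\gamma-\alpha$ almost surely.

The increments of $R_t$ are bounded by a constant. They vanish unless $t$ is a *record*, meaning that the maximum is attained at $s=t$. By Fatou's lemma, the expected number of records in $((1-\beta)T,T)$ is at least $cT$ for large $T$. So some deterministic $\ell$ in that interval is a record with probability at least $c$.

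Relabel the last $\ell+1$ layers of $\theta_T$ as $Y_0,\dots,Y_\ell$. Their law has density at least $K^{-2w}$ relative to the stationary path law. Some column of $M_{0,\ell}$ has norm at least $\|M_{0,\ell}\|/\sqrt w$. Hence there are a fixed $a$ and a constant $c_0>0$ such that, with probability at least $2c_0$,
$$|M_{0,t}e_a|\le\sqrt w\,e^{-\alpha(\ell-t)}|M_{0,\ell}e_a|\qquad(0\le t\le\ell).\tag{5}$$

For a large constant $L$, put $\delta=Le^{-\alpha\ell}$. Let $\mathcal E$ be the event on which (5) and the following conditions hold:

- $\|M_{s,t}\|\le L\exp\{\frac98\gamma(t-s)+\frac18\gamma(\ell-s)\}$ for $0\le s\le t\le\ell$.
- Every coordinate of $Y_t$ is at least $e^{-\alpha(\ell-t)}/L$ from $\{0,1\}$, for $0\le t\le\ell$.
- $Z_{0,a}$ is at least $e^{-\alpha\ell}$ from $\delta\mathbb Z$.

The first condition fails with probability at most $CL^{-\nu}$, by Lemma 6 and a summable union bound. The other two fail with probability at most $C/L$ for large $T$, because the relevant densities are bounded. Fix $L$ so that $P^0(\mathcal E)\ge c_0$. Constants may now depend on $L$.

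*Step 2: a curve with almost constant ratios.* At a point of $\mathcal E$, put $u_t=M_{0,t}e_a/|M_{0,\ell}e_a|$. Keep the earlier layers fixed, and for $|z|\le r$ define
$$Y_0(z)=Y_0+zu_0,\qquad Y_t(z)=\Psi(Z_t,Y_{t-1}(z)),\qquad\Delta_t=Y_t(z)-Y_t .$$
We claim that, for a small constant $r$,
$$|\Delta_t|\le2\sqrt w\,|z|e^{-\alpha(\ell-t)},\qquad|\Delta_t-zu_t|\le Cz^2e^{-\alpha(\ell-t)} .\tag{6}$$

The case $t=0$ follows from (5). Assume the first bound for the layers before $t$. By (1) and the boundary condition in $\mathcal E$, the perturbed layers up to $t$ lie in the open cube. So (4) gives
$$|\Delta_t-zu_t|\le Cz^2\sum_{s=1}^te^{\frac98\gamma(t-s)+(\frac18\gamma-2\alpha)(\ell-s)}\le Cz^2e^{-\alpha(\ell-t)},$$
where we used $2\alpha\ge3\gamma/2$. For small $r$, this and (5) give the first bound at $t$.

Along the curve, the only ratio that changes is $Z_{0,a}$. For small $r$, it changes by less than $e^{-\alpha\ell}$. The curve therefore stays in one cell of the partition $\mathcal A$ obtained by rounding every ratio down to $\delta\mathbb Z$.

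Since $|u_\ell|=1$, (6) shows that $Y_\ell([-r,-r/2])$ and $Y_\ell([r/2,r])$ are at least $r/2$ apart for small $r$. Any point of $\mathbb R^w$ is thus at distance at least $r/4$ from $Y_\ell(z)$ for a quarter of the parameters $z$.

*Step 3: integration over curves.* Use the earlier layers, $Y_0$ and $Z_1,\dots,Z_\ell$ as coordinates. Each curve becomes an interval parallel to the $Y_{0,a}$ axis. The density in these coordinates is the joint density of the earlier layers and $Y_0$, multiplied by
$$\prod_{t=1}^\ell\prod_{b=1}^w\frac{p_b}{\partial_yp_b}(Y_{t,b}\mid Y_{t-1}).$$
By (6), $\sum_t|\Delta_t|\le C$. So the density varies by a bounded factor along each interval.

Let $\Upsilon$ be any $\mathbb R^w$-valued function that is constant on the cells of $\mathcal A$. On each interval, the integral of $|Y_\ell-\Upsilon|$ against the density is at least $c$ times the mass of the interval.

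On a line, every compact subset of $\mathcal E$ has a finite cover by the interiors of such intervals, with multiplicity at most two. Inner regularity and Fubini's theorem give $E_0|Y_\ell-\Upsilon|\ge cP^0(\mathcal E)$.

Consequently, some coordinate of $Y_\ell$ satisfies the hypothesis of Lemma 3 with a constant independent of $T$. For some $\varepsilon_h>0$ and all large $T$,
$$N_{\theta_T}(\varepsilon_h,2)\ge c\,e^{2\alpha\ell}/T\ge e^{2hT}.$$
The limit formula follows from the two bounds and $N_{\theta_T}\ge1$. ∎

### Proof of Theorem 4

Constants may now depend on $A$ and $\rho$.

*Step 1: ratios.* We have $E_is^2-2E_0s=E_i(s-S_i)^2-E_iS_i^2$. The candidate class has logarithmic size at most $C\log(n|\mathcal F|)+\delta^{-C}$. If some member of $\mathcal F$ has error at most $\delta^2$, then some candidate satisfies $E_i(s-S_i)^2\le C\delta^2$.

Suppose $N\ge\delta^{-C}\log(n|\mathcal F|/\alpha)$. By Hoeffding's inequality, all empirical criteria are within $\delta^2$ of their means, with probability at least $1-\alpha/2$. On that event,
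$$E_e|\hat S_i-S_i|\le C\delta\qquad\text{for all }e,i .\tag{7}$$

*Step 2: ranks.* A predictor has at most $C^k$ gates. The class of predictors therefore has logarithmic size at most $C^k(\log n+\delta^{-C})$. The Lipschitz bounds and (7) give
$$|\mathcal R_i(F;\hat S)-\mathcal R_i(F;S)|\le C^k\delta .$$
The function $F(t,S)$ depends only on $t$ and $V_{<i}$. By (2), $\mathcal R_i(F;S)$ is a constant plus
$$\mathcal X_i(F)=E_i\int_{1/K}^K\big(F(t,S)-\Psi_i(t,V_{\mathrm{pa}(i)})\big)^2dt .$$

By (1), $\Psi_i(t,W^{(k)}_{\mathrm{pa}(i)})$ is built from gates in the same way as a predictor. Replacing its gates by net elements changes it by at most $C^k\delta$. Hence $\min_F\mathcal X_i(F)\le C\rho^k+C^k\delta$.

Condition on the first half of the data, and suppose $N\ge C^k\delta^{-C}\log(n/\alpha)$. With probability at least $1-\alpha/2$, Hoeffding's inequality gives $\mathcal X_i(\hat F_i)\le C\rho^k+C^k\delta$ for all $i$. By (2), (3) and (7),
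$$\operatorname{err}(\hat g)\le C^k\delta+C(\rho^k+C^k\delta)^{1/3}.$$
Take $k$ to be a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up. Then take $\delta$ to be a sufficiently large power of $\varepsilon$. This proves the sample bound.

*Step 3: a negative exponent implies forgetting.* Constants here depend on the layer. Drive a second path by the true ratios, $Y'_t=\Psi(Z_t,Y'_{t-1})$. The pair $(Y_t,Y'_t)$ is a Markov chain. Put $\Delta_t=Y'_t-Y_t$. By (1), $|\Delta_t|\le C|\Delta_{t-1}|$ always.

By Lemma 6, choose $\nu$ and $k$ with $\sup_xE[\|M_{0,k}\|^\nu\mid Y_0=x]\le1/4$. Start the pair at $(x,x')$, and let $r\in(0,1)$ be small.

First suppose $|\Delta_0|\le r$. Except with probability $C_kr$, the layers $Y_1,\dots,Y_k$ are far enough from the boundary that the second path stays in the open cube. Then (4) gives $|\Delta_k|\le(\|M_{0,k}\|+C_kr)|\Delta_0|$. Fix $r$ so small that
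$$E|\Delta_k|^\nu\le\tfrac12|\Delta_0|^\nu .$$

Next suppose $|\Delta_0|>r$. The continuous densities $p_a(\cdot\mid x)$ and $p_a(\cdot\mid x')$ both integrate to one, so they agree at some $y^*_a$. If $Y_1=y^*$, then $Y'_1=y^*$. By (1), $|\Delta_k|\le C_k|Y_1-y^*|$. The transition density is bounded below, so $|\Delta_k|\le2^{-1/\nu}r$ with probability at least some $c>0$, uniformly in $(x,x')$.

In both cases, $k$ steps contract the expectation of $\min\{1,(|\Delta|/r)^\nu\}$ by a fixed factor less than one. Thus $E|\Delta_t|\le A\rho^t$ for some $A$ and $\rho<1$, uniformly in the starting pair.

For a node in layer $t\ge j$, the value $W^{(j)}$ is this second path started from $(1/2,\dots,1/2)$ at layer $t-j$. For $t<j$, it equals the true value. Forgetting follows.

*Step 4: strong interventions imply forgetting.* In the original coordinates, $\log S_i=\log p_i+\lambda y+\text{const}$. Its own derivative is at least $\lambda-L$, and its parent derivatives have absolute values summing to at most $dL$.

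For a fixed ratio, the inverse mechanism therefore contracts the parent errors in the supremum norm by the factor $\rho=dL/(\lambda-L)<1$. The rank transformation is $(1+\lambda)$-Lipschitz, so the model is $(1+\lambda,\rho)$-forgetting. The transformed mechanisms are $K$-regular for some $K=K(L,\lambda,d)$. ∎

### Proof of Corollary 1

All mechanisms are smooth and positive, with positive own derivatives. So Assumption 2 holds in rank coordinates for every $\lambda\ge0$.

The change to rank coordinates alters $M_{0,t}$ only by bounded factors at its two ends. We may therefore compute $\gamma$ in the original coordinates:
$$\gamma(\lambda)=E\log|\partial_x\log p|-E\log(\lambda+\partial_y\log p).$$
The expectations are over a stationary pair $(x,y)$ of the observational chain, whose law does not depend on $\lambda$. The first term is finite. Hence $\gamma(\lambda)$ is continuous, strictly decreasing, and tends to $-\infty$.

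The stationary density has the form $1+c(2x-1)$. Functions symmetric about $1/2$ thus have their Lebesgue means, so $E\log|2y-1|=-1$ and $E\log|\cos(12\pi x)|=-\log2$. Since $2b\le3/2$,
$$\gamma(0)=E\log\frac{3\pi|2y-1||\cos(12\pi x)|}{2b(x)}\ge\log\frac\pi e>0 .$$
Let $\lambda_c$ be the unique zero of $\gamma$. Theorems 3 and 4 give the two conclusions. ∎
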